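# Finitely Many Dipoles for Every Target in Eddy Current Control with Generic Smooth Media or Random Analytic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a time-harmonic eddy current system controlled by a real vector measure that is penalized in total variation. The measure is supported in a compact semialgebraic subset of a ball inside the conductor, and the fields are tracked outside that ball. We ask whether the optimal control is a finite sum of dipoles for *every* target. This fails in a homogeneous conductor, but becomes true after an arbitrarily small perturbation chosen before the target. First, if the coefficients are smooth in the ball and the conductivity there is generic in the sense of Baire, every target has a unique optimal control, made of finitely many dipoles. Second, if the coefficients are analytic in the ball, a small random analytic weight in the cost almost surely bounds the number of dipoles by $C\log^2(2+\|y\|/\alpha)$, simultaneously for all targets $y$ and all regularization parameters $\alpha$. This order is optimal when the medium is homogeneous and the control region is a ball. The upper bound follows from a representer theorem for analytic kernels with infinite-dimensional data.

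## 1 Introduction

Placing electromagnetic actuators means choosing their number, positions and intensities. When each actuator is a current dipole, the control has the form

$$\mathbf u=\sum_{i=1}^N\mathbf p_i\,\delta_{x_i},\qquad \mathbf p_i\in\mathbb R^3. \tag{1.1}$$

Sources of this type were studied for the inverse eddy current problem by Alonso Rodríguez, Camaño and Valli [1]. Optimization over the positions is non-convex. The usual remedy, following Clason and Kunisch [10], is to admit all measures and to penalize their total variation. One must then decide whether the solution of the convex problem has the form (1.1). Caselli [9] raised this question for eddy currents. He observed that the available arguments often do no more than locate the support, and he therefore studied one dipole at a fixed point.

With finitely many observations, some minimizer is finitely supported by the representer theorems of Boyer *et al.* [7] and Bredies and Carioni [8]; see Pieper *et al.* [22] for acoustic sources. These theorems give no bound when an entire field is tracked. If the measure lives on a line, finiteness can be deduced from analyticity, as in Friesecke *et al.* [11]. In higher dimension an analytic adjoint state may attain its maximum along a curve or a surface. Finite support therefore appears as a hypothesis in the convergence analysis of Pieper and Walter [23] and in the second order theory of Wachsmuth and Walter [27].

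Among recent results, Baratchart *et al.* [4] prove uniqueness for total variation problems with sources in divergence form. Jiang [14] obtains polylogarithmically sparse mixture estimators by randomly reweighting a finite data set. We are not aware of earlier work giving the structure (1.1) for all targets of a three-dimensional field tracking problem.

We answer the question for a compact semialgebraic control region $K$ inside a ball $B$ of the conductor, with observation outside $B$. The coefficients are smooth in $\overline B$ and only bounded and measurable elsewhere. The results are the following.

* For a Baire-generic smooth conductivity in $B$, the optimal control is unique and of the form (1.1) for every target (Theorem 1). The cost is not modified. One generic set serves all frequencies, all regions $K$ and all media outside $B$.
* If the medium is analytic in $B$, a random analytic weight in the cost, arbitrarily close to $1$ and drawn once, almost surely gives the same conclusion with $N\le C\log^2(2+\|y\|/\alpha)$ (Theorem 3). This is a case of a theorem on analytic kernels in any dimension (Theorem 2).
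* If the medium is homogeneous in $B$, as in [9], and $K$ is a ball, the unweighted problem has targets whose only optimal control is a current sheet. No continuous weight between $1/2$ and $2$ improves the order $\log^2$ (Theorem 4).

The difficulty is that one perturbation must work for an infinite-dimensional space of adjoint states. Transversality arguments, such as those of Uhlenbeck [26], treat countably many solutions or finite-dimensional families. We use the following count. A maximum of prescribed height imposes four conditions and has three free coordinates, so $N$ maxima have codimension $N$. At a given accuracy, the adjoint states are described by a number of parameters that does not depend on $N$. For Theorem 1 we exploit this by adding a rapid oscillation to the conductivity. For Theorem 2 we make the count quantitative, uniformly as the maxima collide.

Several ingredients are borrowed. Kergin interpolation was used to handle colliding critical points by Gass and Stecconi [12] and by Ancona and Letendre [3]. Sets of jets with unbounded codimension go back to Tougeron [25]; see Le Gal [17] for a related property of a single generic function. The corrector in Lemma 3 is the usual one of small-contrast homogenization. Counting by sign patterns is due to Warren [28].

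Section 2 collects assumptions and tools. Section 3 treats the state equation with a measure source. Section 4 contains the control problem and the four theorems.

## 2 Preliminaries

**Geometrical assumptions.** As in [9], $\Omega\subset\mathbb R^3$ is a bounded, simply connected Lipschitz domain with boundary $\Gamma$. The conductor $\Omega_C\Subset\Omega$ is a simply connected Lipschitz domain, and the insulator $\Omega_I=\Omega\setminus\overline{\Omega_C}$ is connected. The real symmetric matrices $\boldsymbol\mu,\boldsymbol\sigma,\boldsymbol\epsilon$ are bounded, measurable and uniformly positive definite in $\Omega,\Omega_C,\Omega_I$ respectively. We put $\boldsymbol\sigma=0$ in $\Omega_I$.

We fix a ball $B=B_r(0)\Subset\Omega_C$ and set $O=\Omega\setminus\overline B$. The restrictions of $\boldsymbol\sigma,\boldsymbol\mu$ to $B$ are assumed to extend smoothly to $\overline B$. Jumps across $\partial B$ are allowed. The control region $K\subset B$ is compact and semialgebraic, for example a ball, a polyhedron or a piece of an algebraic surface.

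**Notation.** Fields are complex valued and the dot product is bilinear. The space $\mathcal M(K)$ consists of $\mathbb R^3$-valued Radon measures, with norm $\|\mathbf u\|=|\mathbf u|(K)$. We write $\mathcal P_k$ for the real polynomials of degree at most $k$, and

$$\tau_x^kf(X)=\sum_{|\beta|\le k}\frac{\partial^\beta f(x)}{\beta!}X^\beta .$$

For non-integer $s$, $C^s$ is the Hölder space.

**Semialgebraic sets.** We use the following facts from [6]. Semialgebraic sets are preserved by projections and closures. Their dimension is not increased by semialgebraic maps, closures or Zariski closures. It is at most the dimension of a projection plus the largest dimension of a fibre. In a semialgebraic family, the parameters whose fibre has a given dimension form a semialgebraic set. Finite partitions into smooth semialgebraic manifolds (strata) exist, as do semialgebraic selections.

We also use the following consequence of the bound of Basu, Pollack and Roy [5].

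**(S)** Let $\mathcal V\subset\mathbb R^{n}$ be an algebraic set of dimension $n'$, defined by polynomials of degree at most $\Delta$. Then $F$ polynomials of degree at most $\Delta$ take at most $(1+4F)^{n'}(2\Delta)^{n}$ different sign vectors on $\mathcal V$.

**Interpolation and approximation.** Let $h$ be smooth on a convex set containing the nodes $z_0,\dots,z_k$. Its Kergin interpolant [15, 19] is

$$\mathcal Kh(x)=\sum_{l=0}^k\int_{\Delta_l}D^lh\Big(\sum_{i=0}^l s_iz_i\Big)[x-z_0,\dots,x-z_{l-1}]\,ds, \tag{2.1}$$

where $\Delta_l$ is the standard simplex, of volume $1/l!$. It belongs to $\mathcal P_k$, and it matches $h$ and $\nabla h$ at every node listed twice. In particular:

**(K)** If $k\ge2N-1$, the values and gradients of a polynomial in $\mathcal P_k$ can be prescribed at any $N$ distinct points.

By (2.1), if $h_n\to h$ in $C^k$ and all nodes tend to $x$, the interpolants tend to $(\tau_x^kh)(\cdot-x)$.

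Finally, let $D\subset\mathbb R^d$ be a finite union of closed balls and $\mathcal U\subset\mathbb C^d$ an open neighbourhood of $D$. The Bernstein–Walsh–Siciak theorem and the Bernstein–Markov inequality [16, 18] give:

**(A1)** There are $\theta_0\in(0,1)$ and $C$ such that $\operatorname{dist}_{C(D)}(f,\mathcal P_j)\le C\theta_0^j\sup_{\mathcal U}|f|$ for all $j$ and all bounded holomorphic $f$ on $\mathcal U$ that are real on $D$.

**(A2)** For every $\eta>0$ there are $s>0$ and $C$ such that $|P|\le C(1+\eta)^j\|P\|_{L^2(D)}$ on $D_s=\{\zeta\in\mathbb C^d:\operatorname{dist}(\zeta,D)\le s\}$, for all $j$ and $P\in\mathcal P_j$.

## 3 Analysis of the state equation: the eddy current problem with a measure source

For $\omega>0$ and $\mathbf u\in\mathcal M(K)$, the state equation is

$$\begin{cases}\operatorname{curl}(\boldsymbol\mu^{-1}\operatorname{curl}\mathbf E)+i\omega\boldsymbol\sigma\mathbf E=-i\omega\mathbf u&\text{in }\Omega,\\ \operatorname{div}(\boldsymbol\epsilon\mathbf E)=0&\text{in }\Omega_I,\\ (\boldsymbol\mu^{-1}\operatorname{curl}\mathbf E)\times\mathbf n=0,\quad\boldsymbol\epsilon\mathbf E\cdot\mathbf n=0&\text{on }\Gamma.\end{cases} \tag{3.1}$$

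Where there is no source, a solution $\mathbf T$ and the field $\mathbf F=\boldsymbol\mu^{-1}\operatorname{curl}\mathbf T$ satisfy

$$\operatorname{curl}\mathbf T=\boldsymbol\mu\mathbf F,\quad\operatorname{curl}\mathbf F=-i\omega\boldsymbol\sigma\mathbf T,\quad\operatorname{div}(\boldsymbol\sigma\mathbf T)=\operatorname{div}(\boldsymbol\mu\mathbf F)=0. \tag{3.2}$$

Let $\mathcal H$ be the closed subspace of $\boldsymbol H(\operatorname{curl};B)$ formed by these solutions $\mathbf T$.

For a smooth, symmetric, positive definite matrix $A$ we have

$$\operatorname{div}(A\nabla v_l)=\operatorname{div}\big(A(\nabla v_l-\partial_l\mathbf v)\big)+\partial_l\operatorname{div}(A\mathbf v)-\operatorname{div}\big((\partial_lA)\mathbf v\big), \tag{3.3}$$

and $\nabla v_l-\partial_l\mathbf v$ is linear in $\operatorname{curl}\mathbf v$. Scalar elliptic theory thus gives, for balls $B'\Subset B''$ and $s=\frac12,\frac32,\dots$,

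$$\|\mathbf v\|_{C^{s+1}(B')}\le C\big(\|\operatorname{curl}\mathbf v\|_{C^s(B'')}+\|\operatorname{div}(A\mathbf v)\|_{C^s(B'')}+\|\mathbf v\|_{L^2(B'')}\big). \tag{3.4}$$

The same estimate holds with $W^{1,p},L^p$ in place of $C^{s+1},C^s$, for $p=2,6$.

**Lemma 1.** *Let $(\mathbf T,\mathbf F)$ solve (3.2) in distributions on a connected open set where $\boldsymbol\sigma,\boldsymbol\mu$ are smooth and positive definite. Then it is smooth, and its derivatives are locally bounded in terms of its $L^2$ norm. It is analytic if the coefficients are. If it vanishes on a non-empty open subset, it vanishes identically.*

*Proof.* By (3.3), each of $\operatorname{div}(\boldsymbol\sigma\nabla T_l)$ and $\operatorname{div}(\boldsymbol\mu\nabla F_l)$ is a linear combination of $\mathbf T,\mathbf F$ and their first derivatives. This is an elliptic system with a real diagonal principal part. Interior regularity, analytic regularity [20] and unique continuation by scalar Carleman estimates [13, 21] apply to it. ∎

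Let $\mathbf V$ consist of the fields $\mathbf v\in\boldsymbol H(\operatorname{curl};\Omega)$ with $\operatorname{div}(\boldsymbol\epsilon\mathbf v)=0$ in $\Omega_I$ and $\boldsymbol\epsilon\mathbf v\cdot\mathbf n=0$ on $\Gamma$. The symmetric bilinear form

$$\mathfrak a[\mathbf E,\mathbf v]=\int_\Omega\boldsymbol\mu^{-1}\operatorname{curl}\mathbf E\cdot\operatorname{curl}\mathbf v+i\omega\int_{\Omega_C}\boldsymbol\sigma\mathbf E\cdot\mathbf v$$

satisfies $|\mathfrak a[\mathbf v,\overline{\mathbf v}]|\ge c\|\mathbf v\|_{\mathbf V}^2$; see [2] and [9, Corollary 1]. So for each $\ell\in\mathbf V'$ there is a unique $\mathbf T_\ell\in\mathbf V$ with $\mathfrak a[\mathbf T_\ell,\cdot]=-i\omega\ell$.

We define the state by mollification. Let $\mathbf u_\delta$ be a mollification of $\mathbf u$, and let $\mathbf E_\delta\in\mathbf V$ solve $\mathfrak a[\mathbf E_\delta,\mathbf v]=-i\omega\int\mathbf u_\delta\cdot\mathbf v$ for all $\mathbf v\in\mathbf V$. By symmetry,

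$$\ell(\mathbf E_\delta)=\int\mathbf T_\ell\cdot\mathbf u_\delta. \tag{3.5}$$

If $\ell$ vanishes on the fields supported in a fixed neighbourhood of $K$, Lemma 1 bounds the $C^1$ norm of $\mathbf T_\ell$ near $K$ by $C\|\ell\|$. If $\ell$ is given by a test field in $B$, then $\mathbf T_\ell$ is smooth in $B$. Hence $\mathbf E_\delta$ converges in $\boldsymbol H(\operatorname{curl})$ away from $K$, and in distributions in $B$.

The limit $\mathbf E_{\mathbf u}$ solves (3.1) and does not depend on the mollifier. For one dipole in a homogeneous ball, it differs from the fundamental solution by a field that is smooth in $B$. It is therefore the state constructed in [9].

Fix $\nu_E,\nu_H>0$. Let $Y=\boldsymbol L^2(O)^2$, with the real inner product

$$\langle y,z\rangle=\operatorname{Re}\int_O\big(\nu_E\,y_E\cdot\overline{z_E}+\nu_H\,y_H\cdot\overline{z_H}\big),$$

and put $S\mathbf u=(\mathbf E_{\mathbf u},\boldsymbol\mu^{-1}\operatorname{curl}\mathbf E_{\mathbf u})|_O$. For $z\in Y$, the *adjoint state* $\mathbf T_z$ is the field $\mathbf T_\ell$ associated with

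$$\ell(\mathbf v)=\int_O\big(\nu_E\overline{z_E}\cdot\mathbf v+\nu_H\overline{z_H}\cdot\boldsymbol\mu^{-1}\operatorname{curl}\mathbf v\big).$$

Passing to the limit in (3.5) gives

$$\langle S\mathbf u,z\rangle=\int_K\operatorname{Re}\mathbf T_z\cdot d\mathbf u. \tag{3.6}$$

**Proposition 1.** *(i) The bounded real-linear map $z\mapsto\mathbf T_z|_B$ sends $Y$ onto $\mathcal H$. Consequently*

$$\Big|\int_K\mathbf T\cdot d\mathbf u\Big|\le C\|\mathbf T\|_{\mathcal H}\|S\mathbf u\|\qquad(\mathbf T\in\mathcal H). \tag{3.7}$$

*(ii) $S$ is injective on finitely supported measures.*

*Proof.* (i) Clearly $\mathbf T_z|_B\in\mathcal H$. Conversely, given $\mathbf T\in\mathcal H$, extend $\mathbf T$ and $\mathbf F$ to $\boldsymbol H(\operatorname{curl})$ fields compactly supported in $\Omega_C$. Since $\int_\Omega(\mathbf F\cdot\operatorname{curl}\mathbf v-\operatorname{curl}\mathbf F\cdot\mathbf v)=0$, equations (3.2) give

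$$\mathfrak a[\mathbf T,\mathbf v]=\int_O(\boldsymbol\mu^{-1}\operatorname{curl}\mathbf T-\mathbf F)\cdot\operatorname{curl}\mathbf v+\int_O(i\omega\boldsymbol\sigma\mathbf T+\operatorname{curl}\mathbf F)\cdot\mathbf v .$$

Thus $\mathbf T=\mathbf T_z$ for some $z$ with $\|z\|\le C\|\mathbf T\|_{\mathcal H}$. Applying (3.6) to $\mathbf T$ and $i\mathbf T$ gives (3.7).

(ii) Let $\mathbf u$ be finitely supported with $S\mathbf u=0$. Put $\mathbf E=\mathbf E_{\mathbf u}$ and $\mathbf F=\boldsymbol\mu^{-1}\operatorname{curl}\mathbf E$. These fields vanish outside $B$, so the equations remain valid if the coefficients are continued smoothly to a slightly larger ball. By Lemma 1, both fields are supported in $\operatorname{supp}\mathbf u$.

Near a point $x_i$ with $\mathbf p_i\ne0$, the pair $(\mathbf E,\mathbf F)$ is then a non-zero finite combination of derivatives of $\delta_{x_i}$. Let $n$ be its order, and let $(\mathbf e(\xi),\mathbf f(\xi))\not\equiv0$ be its homogeneous symbol of degree $n$. The terms of order $n+1$ in the equations give

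$$\xi\times\mathbf e=0,\qquad \xi\times\mathbf f=0,\qquad \xi\cdot\boldsymbol\mu(x_i)\mathbf f=0 .$$

So $\mathbf f=0$. If $n=0$, then $\mathbf e$ is constant and parallel to every $\xi$, so $\mathbf e=0$. If $n\ge1$, the equation $\operatorname{div}(\boldsymbol\sigma\mathbf E)=-\operatorname{div}\mathbf u$ gives $\xi\cdot\boldsymbol\sigma(x_i)\mathbf e=0$, and again $\mathbf e=0$. This is a contradiction. ∎

## 4 The control problem

Given a target $y=(\mathbf E_d,\mathbf H_d)\in Y$, a parameter $\alpha>0$ and a continuous weight $w>0$ on $K$, we consider

$$\min_{\mathbf u\in\mathcal M(K)}\ \frac12\|S\mathbf u-y\|^2+\alpha\int_Kw\,d|\mathbf u|. \tag{4.1}$$

The tracking term is that of [9]. The standard total variation problem is the case $w\equiv1$.

### 4.1 Necessary and sufficient conditions for optimality

**Proposition 2.** *Problem (4.1) has a solution. A measure $\mathbf u$ is optimal if and only if $z=(y-S\mathbf u)/\alpha$ satisfies*

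$$|\operatorname{Re}\mathbf T_z|\le w\ \text{ on }K,\qquad\int_K\operatorname{Re}\mathbf T_z\cdot d\mathbf u=\int_Kw\,d|\mathbf u|. \tag{4.2}$$

*All solutions have the same $z$, and $\|z\|\le\|y\|/\alpha$. They are supported in the contact set*

$$\mathcal C(z)=\{x\in K:|\operatorname{Re}\mathbf T_z(x)|=w(x)\}.$$

*If $\mathcal C(z)$ is finite, the solution is unique.*

*Proof.* By (3.6), $S$ is weak\*-to-weak continuous, so the direct method gives existence. Condition (4.2) says that $\operatorname{Re}\mathbf T_z$ is a subgradient of $\int w\,d|\cdot|$ at $\mathbf u$, and it implies the inclusion of supports. Strict convexity of the tracking term determines $S\mathbf u$. Comparison with $\mathbf u=0$ bounds $z$. Uniqueness follows from Proposition 1(ii). ∎

It remains to bound $\#\mathcal C(z)$, uniformly over all $z$ in a ball of $Y$ that satisfy $|\operatorname{Re}\mathbf T_z|\le w$ on $K$.

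### 4.2 Generic smooth conductivities

In this subsection $w\equiv1$. We fix smooth, symmetric, positive definite $\boldsymbol\sigma_0,\boldsymbol\mu$ on $\overline B$ and take

$$\boldsymbol\sigma=e^\varphi\boldsymbol\sigma_0\ \text{ in }B,\qquad\varphi\in C^\infty(\overline B;\mathbb R).$$

For $\Lambda\subset\mathbb R^6$, call $x$ a *$\Lambda$-contact* of a function $h$ if $h(x)=0$ and $(x,\nabla h(x))\in\Lambda$. Stratify $K$, and let $\Lambda_K$ be the set of pairs $(x,\eta)$ with $x\in K$ and $\eta$ normal to the stratum through $x$. This set is semialgebraic, of dimension at most $3$. If $h$ is smooth and $h\ge0$ on $K$, each zero of $h$ in $K$ is a $\Lambda_K$-contact.

Regard the coefficients in the description of a semialgebraic set as parameters. This gives countably many semialgebraic families $\mathcal L=(\Lambda_s)_{s\in\mathbb R^{n_0}}$, all of whose members have dimension at most $3$, such that every $\Lambda_K$ belongs to one of them.

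Fix such a family, and integers $m\ge2$ and $N$ with $k:=2N-1\ge m$. Let $\mathcal A\subset\mathcal P_k$ be the set of polynomials having $N$ distinct $\Lambda_s$-contacts for some $s$. The choice of $s$ and of $N$ points of $\Lambda_s$ involves at most $n_0+3N$ parameters. By (K), each choice imposes $4N$ independent affine conditions. Hence $\operatorname{codim}\mathcal A\ge N-n_0$.

Let $\mathcal Z$ be the closure of the union of the images of $\mathcal A$ under all maps

$$P\mapsto c\,P(x'+t\,\cdot)+Q,\qquad c\in\mathbb R,\ x'\in\mathbb R^3,\ t>0,\ Q\in\mathcal P_m. \tag{4.3}$$

Then $\mathcal Z$ is closed, semialgebraic and invariant under these maps, and

$$\operatorname{codim}\mathcal Z\ge N-n_0-5-\dim\mathcal P_m. \tag{4.4}$$

Let $\psi=\sum_{\xi\in\mathbb Z^3\setminus0}\psi_\xi e^{i\xi\cdot X}$ be a real trigonometric polynomial. For a symmetric positive definite matrix $A$ and $\mathbf v\in\mathbb R^3$, define

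$$W_{A,\mathbf v}(X)=-2\sum_\xi\frac{(\xi\cdot\mathbf v)(\xi\cdot A\mathbf v)}{\xi\cdot A\xi}\,\psi_\xi e^{i\xi\cdot X}.$$

**Lemma 2.** *If $N>n_0+16+\dim\mathcal P_m$, there are $\psi$ and $\varepsilon_0>0$ such that*

$$\operatorname{dist}\big(\tau^k_{X_0}W_{\boldsymbol\sigma_0(x),\mathbf v},\mathcal Z\big)\ge\varepsilon_0\qquad\text{for all }x\in\overline B,\ |\mathbf v|=1,\ X_0\in\mathbb R^3 .$$

*Proof.* Let $\Xi=\{1,\dots,k+3\}^3$ and $\psi=\operatorname{Re}\sum_{\xi\in\Xi}t_\xi e^{i\xi\cdot X}$, with $t\in\mathbb C^\Xi$. The real-linear map

$$L_\pi:t\mapsto\tau^k_{X_0}W_{A,\mathbf v}$$

depends semialgebraically on $\pi=\big(A,\mathbf v,(e^{iX_{0,j}})_{j\le3}\big)$. This parameter ranges over a set of dimension $6+2+3=11$.

Each $L_\pi$ is onto $\mathcal P_k$. Indeed, a linear functional on $\mathcal P_k$ has the form $P\mapsto Q(\partial)P(0)$ with $Q\in\mathcal P_k$. If it vanishes on the range of $L_\pi$, then $(\xi\cdot\mathbf v)(\xi\cdot A\mathbf v)Q(i\xi)=0$ on $\Xi$. This polynomial has degree at most $k+2$, so it vanishes identically, and $Q=0$.

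By (4.4), $\operatorname{codim}\mathcal Z>11$. The set $\{(\pi,t):L_\pi t\in\mathcal Z\}$ therefore has dimension less than $2\#\Xi$, and we can choose $t$ outside its projection. Since $\mathcal Z$ is closed and the parameters in the statement range over a compact set, the distance has a positive minimum. ∎

For an integer $j\ge2$, let $\mathcal T_j(\varphi)$ be the set of fields $\mathbf T$ with $\|\mathbf T\|_{\boldsymbol H(\operatorname{curl};B)}\le j$ that solve (3.2) in $B$ with $\boldsymbol\sigma=e^\varphi\boldsymbol\sigma_0$, for some $\omega\in[1/j,j]$.

The next lemma shows that an oscillation of the conductivity determines the derivatives of order greater than $m$ of the intensity $|\operatorname{Re}\mathbf T|^2$, up to finitely many parameters. It is essential that the threshold $m$ does not depend on $\psi$ or $N$.

**Lemma 3.** *Fix $\varphi,\psi,j,k$ and $m\ge2$, and put $\varphi_\lambda(x)=\varphi(x)+\lambda^{-m}\psi(\lambda x)$. For $\mathbf T\in\mathcal T_j(\varphi_\lambda)$, $f=|\operatorname{Re}\mathbf T|^2$ and $m<|\beta|\le k$, we have*

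$$\partial^\beta f(x)=\lambda^{|\beta|-m}\Big[\big(\partial^\beta W_{\boldsymbol\sigma_0(x),\operatorname{Re}\mathbf T(x)}\big)(\lambda x)+O(\lambda^{-1/2})\Big]\qquad(\lambda\to\infty), \tag{4.5}$$

*uniformly in $\mathbf T$ and locally uniformly in $x\in B$.*

*Proof.* Write $|\cdot|_s$ for the $C^s$ norm on an interior ball, which we shrink finitely many times. Implicit constants do not depend on $\lambda\ge1$ or on $\mathbf T$. The pair $\mathbf U=(\mathbf T,\mathbf F)$ satisfies

$$\begin{aligned}\operatorname{curl}\mathbf T&=\boldsymbol\mu\mathbf F,&\operatorname{div}(\boldsymbol\sigma_0\mathbf T)&=-\nabla\varphi_\lambda\cdot\boldsymbol\sigma_0\mathbf T,\\ \operatorname{curl}\mathbf F&=-i\omega e^{\varphi_\lambda}\boldsymbol\sigma_0\mathbf T,&\operatorname{div}(\boldsymbol\mu\mathbf F)&=0.\end{aligned} \tag{4.6}$$

The principal part of this system does not depend on $\lambda$.

*Step 1: a priori bounds.* The functions $\varphi_\lambda$ are bounded in $C^1$. The $L^p$ form of (3.4) bounds $\mathbf U$ first in $W^{1,2}\subset L^6$ and then in $W^{1,6}\subset C^{1/2}$. Moreover,

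$$|\varphi_\lambda|_s+|e^{\varphi_\lambda}|_s\lesssim1+\lambda^{s-m}.$$

By (3.4) and the product inequality $|gh|_s\lesssim|g|_s|h|_0+|g|_0|h|_s$,

$$|\mathbf U|_{s+1}\lesssim|\mathbf U|_s+(1+\lambda^{s+1-m})|\mathbf U|_0 .$$

Induction gives $|\mathbf U|_s\lesssim1+\lambda^{s-m}$ for $s=\frac12,\frac32,\dots$. Since $m\ge2$, for integers $l\ge1$ we get

$$|\mathbf T|_l\lesssim1+\lambda^{l+1/2-m}\lesssim\lambda^{l-1}. \tag{4.7}$$

*Step 2: the corrector.* Define

$$\boldsymbol\Theta=\lambda^{-m}\sum_\xi\psi_\xi e^{i\lambda\xi\cdot x}G_\xi(x)\mathbf T(x),\qquad G_\xi\mathbf v=-\frac{\xi\cdot\boldsymbol\sigma_0\mathbf v}{\xi\cdot\boldsymbol\sigma_0\xi}\,\xi .$$

We have $\xi\times G_\xi\mathbf T=0$ and $\xi\cdot\boldsymbol\sigma_0G_\xi\mathbf T=-\xi\cdot\boldsymbol\sigma_0\mathbf T$. The terms containing the factor $\lambda^{1-m}$ therefore cancel, and (4.6) yields

$$\begin{aligned}\operatorname{curl}(\mathbf T-\boldsymbol\Theta)&=\boldsymbol\mu\mathbf F-\lambda^{-m}\sum_\xi\psi_\xi e^{i\lambda\xi\cdot x}\operatorname{curl}(G_\xi\mathbf T),\\ \operatorname{div}\big(\boldsymbol\sigma_0(\mathbf T-\boldsymbol\Theta)\big)&=-\nabla\varphi\cdot\boldsymbol\sigma_0\mathbf T-\lambda^{-m}\sum_\xi\psi_\xi e^{i\lambda\xi\cdot x}\operatorname{div}(\boldsymbol\sigma_0G_\xi\mathbf T).\end{aligned}$$

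The $C^s$ norms of the right-hand sides are bounded by a constant times

$$|\mathbf U|_s+\lambda^{-m}\big(\lambda^s|\mathbf T|_1+|\mathbf T|_{s+1}\big)\lesssim1+\lambda^{s-m}.$$

Put $n=|\beta|\ge m+1$ and apply (3.4) with $s=n-\frac12$. We obtain $|\mathbf T-\boldsymbol\Theta|_n\lesssim\lambda^{n-m-1/2}$.

By (4.7), each term of $\partial^\beta\boldsymbol\Theta$ in which a derivative falls on $G_\xi\mathbf T$ is $O(\lambda^{n-m-1})$. Hence

$$\partial^\beta\mathbf T=\lambda^{n-m}\Big[\sum_\xi(i\xi)^\beta\psi_\xi e^{i\lambda\xi\cdot x}G_\xi\,\mathbf T+O(\lambda^{-1/2})\Big]. \tag{4.8}$$

*Step 3: the intensity.* The matrix acting on $\mathbf T$ in (4.8) is real, because $\psi$ is real and $G_\xi$ is real and even in $\xi$. With $\mathbf v=\operatorname{Re}\mathbf T$, Leibniz's rule and (4.7) give

$$|\partial^\beta f-2\mathbf v\cdot\partial^\beta\mathbf v|\lesssim\sum_{l=1}^{n-1}(1+\lambda^{l+1/2-m})(1+\lambda^{n-l+1/2-m})\lesssim\lambda^{n-m-1/2}.$$

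Inserting the real part of (4.8) proves (4.5). ∎

**Theorem 1 (Generic conductivities).** *There is a dense $G_\delta$ subset of $C^\infty(\overline B;\mathbb R)$, depending only on $B$, $\boldsymbol\sigma_0$ and $\boldsymbol\mu|_B$, whose elements $\varphi$ have the following property.*

*Let $\boldsymbol\sigma=e^\varphi\boldsymbol\sigma_0$ in $B$ and $w\equiv1$. Take any frequency, any compact semialgebraic $K\subset B$, and any geometry and coefficients outside $B$ as in Section 2. Then, for every $y\in Y$ and $\alpha>0$, problem (4.1) has a unique solution, and this solution is a finite sum of dipoles. With the other data fixed, the number of dipoles is bounded on each set $\{\|y\|/\alpha\le R\}$.*

*Proof.* Let $\mathcal R(\mathcal L,j)$ be the set of $\varphi$ for which there are $m,N$ such that the associated set $\mathcal Z$ satisfies

$$\tau_x^k|\operatorname{Re}\mathbf T|^2\notin\mathcal Z\quad\text{whenever }\ \mathbf T\in\mathcal T_j(\varphi),\ \ |x|\le r(1-1/j),\ \ |\operatorname{Re}\mathbf T(x)|=1. \tag{4.9}$$

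*Openness.* Fix $m,N$. Suppose that $\varphi_n\to\varphi$ and that $(\mathbf T_n,x_n)$ violates (4.9) for $\varphi_n$. By (3.4), a subsequence of $\mathbf T_n$ converges in $C^\infty_{\rm loc}(B)$ to an element of $\mathcal T_j(\varphi)$. We may assume that $x_n$ converges too. As $\mathcal Z$ is closed, the limit violates (4.9) for $\varphi$. So $\mathcal R(\mathcal L,j)$ is open.

*Density.* Any neighbourhood of $\varphi$ contains all smooth functions sufficiently close to $\varphi$ in $C^{m-1}$, for some $m\ge2$. Fix this $m$, and then choose $N$ and $\psi$ by Lemma 2. For large $\lambda$, the function $\varphi_\lambda$ lies in the neighbourhood.

Suppose that $(\mathbf T,x)$ violates (4.9) for $\varphi_\lambda$, and let $f=|\operatorname{Re}\mathbf T|^2$. By invariance under (4.3),

$$\lambda^m(\tau_x^kf)(\cdot/\lambda)+Q\in\mathcal Z\qquad\text{for every }Q\in\mathcal P_m .$$

By Lemma 3, the coefficients of degree greater than $m$ of this polynomial are within $O(\lambda^{-1/2})$ of those of $\tau^k_{\lambda x}W_{\boldsymbol\sigma_0(x),\operatorname{Re}\mathbf T(x)}$. We can choose $Q$ so that the remaining coefficients agree. For large $\lambda$ this contradicts Lemma 2. Hence $\varphi_\lambda\in\mathcal R(\mathcal L,j)$.

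*Conclusion.* By Baire's theorem, the intersection of the countably many sets $\mathcal R(\mathcal L,j)$ is a dense $G_\delta$. Let $\varphi$ belong to it, and fix the other data and $R$. Choose $\mathcal L$ containing $\Lambda_K$. Choose $j$ so large that $K\subset\{|x|\le r(1-1/j)\}$ and $\mathbf T_z|_B\in\mathcal T_j(\varphi)$ for $\|z\|\le R$. Let $m,N$ be as in (4.9).

Suppose that there are $z_n$ with $\|z_n\|\le R$, $|\operatorname{Re}\mathbf T_{z_n}|\le1$ on $K$ and $\#\mathcal C(z_n)\ge n$. By compactness and the pigeonhole principle, along a subsequence we can select $N$ distinct points of $\mathcal C(z_n)$ that all tend to one point $x\in K$. We may also assume that $\mathbf T_{z_n}\to\mathbf T\in\mathcal T_j(\varphi)$ in $C^\infty_{\rm loc}(B)$. Then $|\operatorname{Re}\mathbf T(x)|=1$.

The selected points are $\Lambda_K$-contacts of $h_n=1-|\operatorname{Re}\mathbf T_{z_n}|^2$. The Kergin interpolant of $h_n$ at these points, each listed twice, therefore lies in $\mathcal A$. Passing to the limit and using (4.3), we find $\tau_x^k|\operatorname{Re}\mathbf T|^2\in\mathcal Z$. This contradicts (4.9).

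So $\#\mathcal C(z)$ is bounded, and Proposition 2 completes the proof. ∎

### 4.3 Random analytic weights

We now keep the medium and perturb the weight. The argument applies to general analytic kernels, and we give it in that form.

Let $K\subset\mathbb R^d$ be compact and semialgebraic. Let $D\supset K$ be a finite union of closed balls, and $\mathcal U\subset\mathbb C^d$ an open neighbourhood of $D$. Let $Y$ be a real Hilbert space, and let $S:\mathcal M(K;\mathbb R^p)\to Y$ satisfy

$$\langle S\mathbf u,z\rangle=\int_K S^*z\cdot d\mathbf u .$$

We assume that $S^*$ is a bounded real-linear map from $Y$ into the bounded holomorphic maps $\mathcal U\to\mathbb C^p$ that are real on $D$. Proposition 2, except for uniqueness, holds with $S^*z$ in place of $\operatorname{Re}\mathbf T_z$.

For $\gamma\ge1$, consider the following condition on the numerical rank of $S$.

**(R$_\gamma$)** For each integer $L\ge1$ there is a closed subspace $Y_L\subset Y$, of codimension at most $CL^\gamma$, on which $\sup_{\mathcal U}|S^*z|\le Ce^{-L}\|z\|$.

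**Remark 1.** After shrinking $\mathcal U$, condition (R$_d$) always holds. Cover $D$ by finitely many complex balls with centres in $D$, whose dilates by the factor $e$ lie in $\mathcal U$. Take their union as the new $\mathcal U$. Define $Y_L$ by requiring all derivatives of $S^*z$ of order less than $L$ to vanish at the centres. These are $O(L^d)$ conditions, and the Schwarz lemma gives the estimate.

Let $(P_{j,l})$ be orthonormal polynomials in $L^2(D)$, such that those with $j\le k$ span $\mathcal P_k$. Fix $\theta\in(\theta_0,1)$, with $\theta_0$ from (A1). Let $\mathcal X$ be the real Hilbert space with orthonormal basis $b_{j,l}=\theta^jP_{j,l}$. By (A1),

$$\|f\|_{\mathcal X}\le C\sup_{\mathcal U}|f| \tag{4.10}$$

for holomorphic $f$ that are real on $D$.

By (A2), there are $s>0$ and $\vartheta<1$ with $|b_{j,l}|\le C\vartheta^j$ on $D_s$. The number of indices $l$ grows polynomially in $j$, so

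$$\sum_{j>k}\sum_l\sup_{D_s}|b_{j,l}|\le C\vartheta^{k/2}. \tag{4.11}$$

Let $t_{j,l}$ be independent random variables, uniformly distributed in $[-1,1]$. For $0<\kappa\le1/2$ define

$$\Psi=\sum_{j,l}t_{j,l}b_{j,l},\qquad c_0=\sum_{j,l}\|b_{j,l}\|_{C(D)},\qquad w=\Big(1+\frac{\kappa}{c_0}\Psi\Big)^{1/2}. \tag{4.12}$$

Every realization of $w$ is analytic near $D$ and satisfies $|w^2-1|\le\kappa$ on $D$.

Partition $K$ into finitely many strata, each contained in one of the balls of $D$. A *contact* of $h$ on a stratum $\Sigma$ is a point of $\Sigma$ at which $h$ and its tangential gradient vanish.

**Lemma 4.** *For each stratum $\Sigma$ there is a constant $A$ with the following property. Let $N\ge2$, $M\ge1$ and $0<\delta\le1$ satisfy $M/\delta\le e^N$, and let $\|g_0\|_{\mathcal X}\le M$. Outside an event of probability at most*

$$(N^AM^d\delta)^N,$$

*no function $\Psi-g$ with $\|g-g_0\|_{\mathcal X}\le\delta$ has $N$ distinct contacts on $\Sigma$.*

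*Proof.* Let $q=\dim\Sigma$, and choose a basis $\chi_1(x),\dots,\chi_q(x)$ of the tangent space that depends semialgebraically on $x\in\Sigma$. The constant $A$ may increase from line to line.

*Step 1: reduction to polynomials.* Suppose that $h=\Psi-g$ has distinct contacts $x_1,\dots,x_N$. Its coefficients in the basis $b_{j,l}$ are bounded by $3M$. Write $h=h'+h''$, where $h'$ contains the terms with $j\le k$. By (4.11), $\sup_{D_s}|h''|\le CM\vartheta^{k/2}$.

Let $Q\in\mathcal P_{2N-1}$ be the Kergin interpolant of $h''$ at the points $x_i$, each listed twice. These points lie in one ball of $D$. Formula (2.1) and Cauchy's estimates give

$$\|Q\|_{\mathcal X}\le\theta^{-2N}\|Q\|_{L^2(D)}\le C^NM\vartheta^{k/2}.$$

Take $k=A_1N$, with a fixed integer $A_1\ge2$ so large that $C^N\vartheta^{k/2}\le e^{-N}$. Then $\|Q\|_{\mathcal X}\le\delta$.

Identify $\mathcal P_k$ with $\mathbb R^n$ through the basis $b_{j,l}$; here $n\le N^A$. Let $t,c\in\mathbb R^n$ be the coordinates of $\Psi,g_0$ with $j\le k$. The polynomial $h'+Q$ has the same contacts $x_i$, and it lies within $2\delta$ of $t-c$.

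Put $\pi=(x_i,\chi_1(x_i),\dots,\chi_q(x_i))_{i\le N}$, and call such tuples, with distinct $x_i\in\Sigma$, admissible. Let $\mathsf E_\pi$ be the matrix of

$$P\mapsto\big(P(x_i),\ \chi_l(x_i)\cdot\nabla P(x_i)\big)_{i\le N,\ l\le q}.$$

By (K) it has full row rank $(q+1)N$. Thus

$$\Pi_\pi=\mathsf E_\pi^T(\mathsf E_\pi\mathsf E_\pi^T)^{-1}\mathsf E_\pi$$

is an orthogonal projection of that rank. It annihilates $h'+Q$, so

$$|\Pi_\pi(t-c)|\le2\delta. \tag{4.13}$$

*Step 2: finitely many projections suffice.* Admissible tuples lie in $\mathcal V^N$, where $\mathcal V\subset\mathbb R^{d(q+1)}$ is the Zariski closure of the graph of $(\chi_1,\dots,\chi_q)$. This algebraic set has dimension $q$ and does not depend on $N$.

By Cramer's rule, the entries of $\Pi_\pi$ are quotients $f_{ab}(\pi)/f_0(\pi)$ of polynomials of degree at most $2k(q+1)N$. On admissible tuples, $f_0=\det(\mathsf E_\pi\mathsf E_\pi^T)$ is positive and the quotients lie in $[-1,1]$.

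Set $\eta=\delta/\big(n(\sqrt n+M)\big)$, and consider the polynomials

$$f_{ab}-j\eta f_0,\qquad 1\le a,b\le n,\quad j\in\mathbb Z,\quad |j|\le\lceil1/\eta\rceil .$$

There are at most $N^AM/\delta$ of them. If they have the same signs at two admissible tuples, the two projections differ by at most $\eta$ in each entry, hence by at most $n\eta$ in operator norm. By (S), the number of sign vectors is at most

$$\big(N^A(M/\delta)^q\big)^N. \tag{4.14}$$

Choose one admissible representative for each sign vector realized by an admissible tuple. This choice is deterministic. Since $|t-c|\le\sqrt n+M$, inequality (4.13) implies $|\Pi_{\pi'}(t-c)|\le3\delta$ for some representative $\pi'$.

*Step 3: the probability for one projection.* Write $\Pi_{\pi'}=G^TG$, where $G$ has $n'=(q+1)N$ orthonormal rows. By the Cauchy–Binet formula, some $n'\times n'$ minor of $G$ has modulus at least $n^{-n'/2}$. Conditioning on the coordinates of $t$ outside this minor gives

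$$\mathbb P\big(|G(t-c)|\le3\delta\big)\le2^{-n'}n^{n'/2}(6\delta)^{n'}=(3\sqrt n\,\delta)^{(q+1)N}.$$

Multiplication by (4.14) yields $(N^AM^q\delta)^N$, and $q\le d$. ∎

**Theorem 2 (A uniform representer theorem).** *In the setting of this subsection, assume* (R$_\gamma$) *and let $w$ be given by (4.12). There is a deterministic constant $C$, independent of $\kappa$, such that the following holds with probability at least $1-\kappa$. For all $y\in Y$ and $\alpha>0$, all solutions of (4.1) are supported in a common contact set with at most*

$$C\log^\gamma\frac{2+\|y\|/\alpha}{\kappa}$$

*points. Moreover, for each fixed $\kappa$, almost surely the bound $C'\log^\gamma(2+\|y\|/\alpha)$ holds for all $y$ and $\alpha$, with a finite random constant $C'$.*

*Proof.* Put

$$g_z=\frac{c_0}{\kappa}\Big(\sum_{i=1}^p(S^*z)_i^2-1\Big).$$

On $D$ we have $\Psi-g_z=(c_0/\kappa)(w^2-|S^*z|^2)$. So if $|S^*z|\le w$ on $K$, every point of the contact set is a contact of $\Psi-g_z$ on its stratum.

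Let $L\ge L_1:=\max\{L_0,\lceil\log(1/\kappa)\rceil\}$ be an integer, where $L_0$ is a large constant independent of $\kappa$. Set $M=e^{4L}$ and $\delta=M^{-d-1}$. For $\|z\|,\|z'\|\le e^L$, inequality (4.10) gives

$$\|g_z\|_{\mathcal X}\le Ce^{3L}\le M,\qquad\|g_z-g_{z'}\|_{\mathcal X}\le Ce^{2L}\sup_{\mathcal U}|S^*(z-z')|. \tag{4.15}$$

Apply (R$_\gamma$) with $L'=(4d+9)L$. In the ball of radius $e^L$ of $Y_{L'}^\perp$, take a net of mesh $e^{-(4d+8)L}$. It can be chosen with at most $\exp(C_1L^{\gamma+1})$ points.

For every $\|z\|\le e^L$, some point $z'$ of the net satisfies $\sup_{\mathcal U}|S^*(z-z')|\le Ce^{-(4d+8)L}$. By (4.15), $\|g_z-g_{z'}\|_{\mathcal X}\le\delta$.

Choose $N=\lceil C_2L^\gamma\rceil$ with $C_2=\max\{C_1,4d+8\}$. Then $M/\delta\le e^N$ and $M^d\delta=e^{-4L}$. For large $L_0$ we also have $N^A\le e^L$. Apply Lemma 4 to every stratum and every point of the net. Outside an event of probability at most

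$$C\exp\big(C_1L^{\gamma+1}-3LN\big)\le e^{-2L},$$

no $\Psi-g_z$ with $\|z\|\le e^L$ has $N$ contacts on one stratum.

The sum of these probabilities over $L\ge L_1$ is at most $2\kappa^2\le\kappa$. Given $y$ and $\alpha$, take $L=\max\{L_1,\lceil\log(2+\|y\|/\alpha)\rceil\}$ and use $\|z\|\le\|y\|/\alpha$. This proves the first assertion. The second follows from the Borel–Cantelli lemma. ∎

For eddy currents, Remark 1 would give the exponent $3$. The equations lower it to $2$.

**Theorem 3 (The number of dipoles).** *Return to the eddy current problem, and assume that $\boldsymbol\sigma,\boldsymbol\mu$ are real analytic in $B$. Let $D$ be a closed ball with $K\subset D\subset B$. Define $w$ by (4.12), with $\theta<1$ sufficiently close to $1$ and $0<\kappa\le1/2$.*

*Almost surely, for all $y\in Y$ and $\alpha>0$, problem (4.1) has a unique solution, and it is a sum of at most*

$$C'\log^2(2+\|y\|/\alpha)$$

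*dipoles. The random constant $C'$ is finite and independent of $y$ and $\alpha$. With probability at least $1-\kappa$, the number of dipoles is at most $C\log^2\big((2+\|y\|/\alpha)/\kappa\big)$ for all $y$ and $\alpha$, where $C$ is deterministic and independent of $\kappa$.*

*Proof.* By Lemma 1, $\mathcal H$ is the union of the closed, convex, symmetric sets

$$\Big\{\mathbf T:\ \sup_D|\partial^\beta\mathbf T|\le n^{|\beta|+1}\beta!\ \text{ for all }\beta\Big\},\qquad n\in\mathbb N .$$

By Baire's theorem, one of them contains a ball around $0$. Hence all $\mathbf T\in\mathcal H$ extend holomorphically to a fixed complex neighbourhood of $D$, where they are bounded by $C\|\mathbf T\|_{\mathcal H}$. In view of (3.6), we take

$$S^*z(\zeta)=\tfrac12\Big(\mathbf T_z(\zeta)+\overline{\mathbf T_z(\bar\zeta)}\Big).$$

The curl equations in (3.2) express $\partial_3T_1,\partial_3T_2,\partial_3F_1,\partial_3F_2$ in terms of $\mathbf U=(\mathbf T,\mathbf F)$, $\partial_1\mathbf U$ and $\partial_2\mathbf U$. Since $\sigma_{33},\mu_{33}>0$, the divergence equations then do the same for $\partial_3T_3$ and $\partial_3F_3$.

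By induction on the number of $x_3$-derivatives, all derivatives of $\mathbf U$ of order less than $L$ vanish at a point as soon as

$$\partial_1^a\partial_2^b\mathbf U=0\ \text{ at that point for }a+b<L .$$

These are $O(L^2)$ conditions. The construction in Remark 1 therefore gives (R$_2$). Apply Theorem 2, and then Proposition 2 for uniqueness. ∎

**Remark 2.** In Theorems 1 and 3 the relaxation to measures is exact. Consider the non-convex problem over at most $N$ dipoles with free positions. Once $N$ reaches the stated bound, its unique optimal source is the solution of (4.1). Moreover, the solution in Theorem 3 is nearly optimal for $w\equiv1$: its unweighted cost is at most $\sqrt{(1+\kappa)/(1-\kappa)}$ times the minimum.

### 4.4 Sharpness in a homogeneous conductor

**Theorem 4.** *Suppose that $\boldsymbol\sigma=\sigma_*\mathrm{Id}$ and $\boldsymbol\mu=\mu_*\mathrm{Id}$ in $B$, with positive constants $\sigma_*,\mu_*$, and that $K$ is a closed ball. Let $\alpha>0$.*

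*(i) For $w\equiv1$ there is a target whose unique optimal control is a uniform current sheet on a disc. In particular, this control has no atoms.*

*(ii) There are $c,R_0>0$ with the following property. For every continuous weight $1/2\le w\le2$ and every $R\ge R_0$, there is a target with $\|y\|/\alpha\le R$ for which the support of every optimal control has at least $c\log^2R$ points.*

*Proof.* Let $a>0$ satisfy $2a^2=\omega\mu_*\sigma_*$. In $B$, system (3.2) reads $\Delta\mathbf T=2ia^2\mathbf T$, $\operatorname{div}\mathbf T=0$. Write $x=(x',x_3)$. For $\eta\in\mathbb R^2$ and $\zeta^2=|\eta|^2+2ia^2$, the field

$$(1,0,-i\eta_1/\zeta)\,e^{i\eta\cdot x'+\zeta x_3}$$

belongs to $\mathcal H$ and has norm at most $Ce^{C|\eta|}$. If $\varrho$ is a real measure on a horizontal section of $K$, inequality (3.7) gives

$$\Big|\int e^{i\eta\cdot x'}d\varrho\Big|\le Ce^{C|\eta|}\,\|S(\mathbf e_1\varrho)\|. \tag{4.16}$$

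(i) Choose a plane $x_3=h$ that meets the interior of $K$, such that $s=a(x_3-h)\ge-\pi/4$ on $K$. The field $\mathbf T=(1+i)e^{-(1+i)s}\mathbf e_1$ belongs to $\mathcal H$, and

$$\operatorname{Re}\mathbf T=e^{-s}(\cos s+\sin s)\,\mathbf e_1 .$$

The scalar factor increases from $0$ to $1$ on $[-\pi/4,0]$. Its critical values for $s>0$ are $(-1)^je^{-j\pi}$, $j\ge1$. Hence $|\operatorname{Re}\mathbf T|\le1$ on $K$, with equality exactly on the disc $K\cap\{x_3=h\}$, where $\operatorname{Re}\mathbf T=\mathbf e_1$.

By Proposition 1(i), $\mathbf T=\mathbf T_z|_B$ for some $z$. Let $\mathbf u_*$ be $\mathbf e_1$ times the area measure of the disc, and put $y=S\mathbf u_*+\alpha z$. Then $\mathbf u_*$ satisfies (4.2). Any other optimal control has the same image under $S$, and by (4.2) it equals $\mathbf e_1$ times a measure on the disc. Applying (4.16) to the difference shows that the two controls coincide.

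(ii) By scaling we may take $\alpha=1$. Fix a horizontal square of side $\ell$ in $K$. Place in it an $L\times L$ grid $(x_j)$ of spacing $\ell/L$, and let $n=L^2$. For $b\in\mathbb R^n$ put

$$\mathbf u_b=L^{-1}\mathbf e_1\sum_jb_j\delta_{x_j},\qquad\text{so that }\|\mathbf u_b\|\le|b| .$$

Use (4.16) for $\eta\in(2\pi/\ell)\{0,\dots,L-1\}^2$, together with Parseval's identity for the discrete Fourier transform. This gives a constant $C_0\ge1$ with

$$\|S\mathbf u_b\|\ge e^{-C_0L}|b|. \tag{4.17}$$

Let $\rho=e^{-2C_0L}$, and consider the targets $y_b=\rho^{-2}S\mathbf u_b$ for $|b|\le1$. If $\mathbf u$ is optimal for $y_b$, comparison with $\rho^{-2}\mathbf u_b$ gives

$$\tfrac12\|S\mathbf u-y_b\|^2+\tfrac12\|\mathbf u\|\le2\rho^{-2}.$$

So $\hat{\mathbf u}=\rho^2\mathbf u$ satisfies $\|\hat{\mathbf u}\|\le4$ and $\|S\hat{\mathbf u}-S\mathbf u_b\|\le2\rho$.

Suppose that every $y_b$ has an optimal control with at most $N=\lfloor n/25\rfloor$ points in its support. By (3.6) and Lemma 1, the map $(x,\mathbf p)\mapsto S(\mathbf p\delta_x)$ is Lipschitz on $K\times\{|\mathbf p|\le4\}$. The possible fields $S\hat{\mathbf u}$ are therefore covered by $(CN/\rho)^{6N}$ balls of radius $\rho$. The fields $S\mathbf u_b$ are covered by the concentric balls of radius $3\rho$.

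By (4.17), each of these balls corresponds to a set of vectors $b$ of diameter at most $6e^{-C_0L}$. Comparing volumes in $\mathbb R^n$, we find

$$n(C_0L-\log6)\le6N\big(2C_0L+\log(Cn)\big).$$

This is false for large $L$, because $12N\le12n/25$.

Hence, for some $b$, every optimal control has more than $\lfloor L^2/25\rfloor$ points in its support. Finally, $\|y_b\|\le Ce^{4C_0L}$. Taking the largest $L$ with $Ce^{4C_0L}\le R$ proves (ii). ∎

**Remark 3.** Part (i) shows that the genericity in Theorem 1 and the weight in Theorem 3 cannot be omitted. Part (ii) shows that the exponent in Theorem 3 cannot be lowered. The proof of Theorem 1 gives no rate for the number of dipoles, and we claim none for generic smooth media.
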